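# The Size of the Synchronized Permutation Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Synchronized permutations are a recommended way to merge the pairwise comparisons of a balanced $k$-sample design into one global test. Each pairwise test is exact. We ask whether the global test is, and show for the sum of squares statistic that it is not, even asymptotically, for any $k\ge3$. With many groups, a nominal 5% test has limiting size near 9%, whatever the norm and the error distribution, provided the central limit theorem holds. For Hilbert space valued data, the worst limiting size is exactly $\bar\Phi(z_\alpha\sqrt{2(k+1)/3k})$ once $\alpha$ is small or $k$ is large. In every Banach space it is $O(\sqrt\alpha)$ for fixed $k$. By contrast, the maximum statistic is asymptotically conservative in Hilbert space. Finally, no coupling of the pairwise permutations restores a distribution-free guarantee: the best attainable worst case size is $\alpha^{1/(k-1)}$, up to logarithmic factors.

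## 1 Introduction

Since Fisher, the appeal of permutation tests has been that their size can be guaranteed without a model for the errors. The guarantee comes from a group that acts on the data and preserves the null distribution (Hoeffding, 1952; Hemerik and Goeman, 2018).

With $k$ samples, one often wants a global p-value and $\binom k2$ pairwise p-values from the same permutations. Pooling all samples gives an exact global test, but contaminates each comparison with the other samples. Permuting each pair independently gives exact comparisons, but ignores their dependence. The *synchronized* test applies one common permutation to every pair, with the aim of retaining that dependence (Basso et al., 2009, Chapter 5). Cabassi et al. (2017) use it for covariance operators. Kashlak, Myroshnychenko and Spektor (2020) write its sum of squares statistic as a Rademacher chaos, bound the conditional tail, and fit that bound to the permutation distribution with a beta transform.

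These methods treat the synchronized tail probability as a p-value. However, one synchronized permutation can move the same observation into several samples at once, so it is not a rearrangement of the data. *What is the true size of the test?*

We have not found this question addressed. It is known that permutations which do not form a group can be anti-conservative (Southworth et al., 2009), and Barber and Ramdas (2026) give conditions under which such tests have size at most $2\alpha$. We will see that no constant multiple of $\alpha$ works here. The numerical evidence has looked reassuring. Cabassi et al. (2017) found the level respected for the maximum statistic. Kashlak et al. (2020) saw a slight disagreement with the F-test at $k=16$, which they associated with having many small groups. Our results account for the first finding and show that a disagreement with the F-test persists in large samples.

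The reason is that synchronization samples a *decoupled* version of the null distribution. Classical decoupling inequalities (de la Peña and Montgomery-Smith, 1995) multiply the threshold by a constant, whereas the size of a test requires a comparison at the same threshold. Section 2 gives such comparisons. Section 3 treats all pairwise permutation schemes together, and Section 4 gives numerical values. The auxiliary inequalities and the proofs are in Appendices A and B.

## 2 Synchronized testing

### 2.1 The limiting permutation distribution

Let $X_{il}$ be observation $l\le m$ of sample $i\le k$, with values in a separable Banach space. Throughout, $k\ge3$ and $K=\binom k2$. Call $\varepsilon\in\{\pm1\}^{2m}$ *balanced* if its entries sum to zero, and put

$$
T(\varepsilon)=\sum_{i<j}\Big\|\sum_{l=1}^m\varepsilon_lX_{il}+\sum_{l=1}^m\varepsilon_{m+l}X_{jl}\Big\|^2. \tag{2.1}
$$

The observed statistic $T_0$ corresponds to $\varepsilon=(1,\dots,1,-1,\dots,-1)$. The synchronized p-value is
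$$p=\mathrm P(T(\varepsilon)\ge T_0\mid X),$$
where $\varepsilon$ is a uniform balanced vector. This is the test in Section 3.2 of Kashlak et al. (2020).

In this section we work under the following null hypothesis.

**(G)** The $X_{il}$ are iid and integrable, and $m^{-1/2}\sum_l(X_{1l}-\mathrm EX_{11})$ converges in law to a nonzero centred Gaussian vector $\Gamma$.

In a Hilbert space, (G) holds for all nonconstant iid observations with a finite second moment. Let $U_1,\dots,U_k,V_1,\dots,V_k$ be independent copies of $\Gamma$, and define

$$
S=\sum_{i<j}\|U_i-U_j\|^2,\qquad S^*=\sum_{i<j}\|U_i-V_j\|^2 .
$$

The first sum runs over the edges of the complete graph. The second runs over the *half graph*, which joins $U_i$ to $V_j$ when $i<j$. We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, $z_\alpha=\bar\Phi^{-1}(\alpha)$, and

$$
\rho_k=\frac{2(k+1)}{3k}.
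$$

**Proposition 2.1.** *Under (G), the permutation distribution function of $T(\varepsilon)/m$ converges uniformly in probability to that of $S^*$, while $T_0/m$ converges in law to $S$. Hence, if $t_\alpha^*$ is the upper $\alpha$ quantile of $S^*$,*

$$
A(\alpha):=\lim_{m\to\infty}\mathrm P(p\le\alpha)=\mathrm P(S\ge t^*_\alpha).
$$

**Theorem 2.2 (Failure of Validity).** *For every norm and every $\Gamma$ in (G):*

**a.** *$\mathrm ES^*=\mathrm ES$ and $\rho_k\le \operatorname{Var}S^*/\operatorname{Var}S<1$.*

**b.** *$A(\alpha)>\alpha$ on some interval of levels.*

**c.** *For each $\alpha\in(0,1)$, $A(\alpha)\to\bar\Phi(\sqrt{2/3}\,z_\alpha)$ as $k\to\infty$.*

### 2.2 Hilbert spaces

For multivariate data, curves in $L^2$, and operators under the Hilbert–Schmidt norm, $A(\alpha)$ depends on the whole spectrum of the covariance. Our main theorem identifies the worst case.

**Theorem 2.3 (Hilbert Spaces).** *Let $A^{\mathcal H}_k(\alpha)$ be the supremum of $A(\alpha)$ over all Hilbert space valued laws satisfying (G). There are absolute constants $\alpha_0>0$ and $k_0$ such that*

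$$
A^{\mathcal H}_k(\alpha)=\bar\Phi\big(\sqrt{\rho_k}\,z_\alpha\big) \tag{2.2}
$$

*whenever $\alpha\le\alpha_0$, and also whenever $k\ge k_0$ and $\alpha\le1/2$. For all $k$ and $\alpha$, the right side is the limit of $A(\alpha)$ for isotropic errors in $\mathbb R^d$ as $d\to\infty$.*

In this range, $\bar\Phi(z_\alpha/\sqrt{\rho_k})$ is therefore the largest cutoff for $p$ that guarantees limiting size at most $\alpha$ for every covariance. The right side of (2.2) is $\alpha^{\rho_k+o(1)}$ as $\alpha\to0$, so the ratio of true to nominal size is unbounded.

**Remark (On the constants).** Our proof does not give usable values of $\alpha_0$ and $k_0$. For the remaining levels $\alpha_0<\alpha\le1/2$, the right side of (2.2) is a lower bound, and it is within the factor $1/\alpha_0$ of the supremum. We do not prove equality at, say, $k=3$ and $\alpha=0.05$.

### 2.3 Banach spaces

Trace norms and uniform norms have no diagonal form, but the loss can still be bounded independently of the space.

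**Theorem 2.4 (Banach Spaces).** *There is a constant $C_k$, depending only on $k$, such that under (G), for all $\alpha\le1/2$,*

$$
A(\alpha)\le C_k\,\alpha^{(k-1)/(2k-3)}\,\log^K(1/\alpha).
$$

*In particular, $A(\alpha)\le C_k'\sqrt\alpha$.*

### 2.4 Two asymptotically valid variants

**Theorem 2.5 (Valid Variants).** *Assume (G).*

**a.** *If the space is Hilbert and the sum over pairs in (2.1) is replaced by a maximum, then the limiting size is at most $\alpha$.*

**b.** *In any Banach space, if $\varepsilon=(a,-a)$ with $a$ uniform on $\{\pm1\}^m$, then the test based on (2.1) has limiting size $\alpha$.*

We call the scheme in part b *matched swapping*. It exchanges only observations with the same index $l$, so a sample receives the same signs, up to an overall sign, in all of its comparisons.

## 3 Distribution-free testing

Theorem 2.5 concerns a fixed error law. One might hope that some other coupling of the pairwise permutations is valid uniformly over error laws.

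A *pairwise scheme* specifies, for each $m$, random vectors $(\varepsilon^{ij})_{i<j}$ independent of the data. Each one is either a uniform balanced vector or a uniform matched swap. Their joint law is arbitrary. The p-value is computed from (2.1), with $\varepsilon^{ij}$ used in the term $(i,j)$. Let $s(\alpha)$ be the supremum of $\mathrm P(p\le\alpha)$ over all $m$, all separable Banach spaces, and all iid data.

**Theorem 3.1 (The Best Pairwise Scheme).** *For every pairwise scheme and every $\alpha\in(0,1)$,*

$$
s(\alpha)\ge0.3\,\alpha^{1/(k-1)},
$$

*already for bounded data in $\ell^\infty(\mathbb R^d)$ with $d$ unrestricted. If the $\varepsilon^{ij}$ are independent, then*

$$
s(\alpha)\le \mathrm e\,\alpha^{1/(k-1)}\Big(1+\frac{\log(1/\alpha)}{k-1}\Big)^{k/2}.
$$

Thus the optimal exponent is $1/(k-1)$, and no form of synchronization improves on the exponent of independent permutations. Under exchangeability alone, which is the usual assumption for a permutation test, severe failure occurs even for real data.

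**Proposition 3.2 (Univariate Data).** *Let $d=\lfloor\log_2(1/\alpha)\rfloor+1$ and $M=Kd^2$. Arrange one value $M$, $d$ values $-1$, and $km-d-1$ zeros uniformly at random. For every pairwise scheme,*

$$
\liminf_{m\to\infty}\mathrm P(p\le\alpha)\ge(1-1/k)^d .
$$

## 4 Numerical Examples

The table evaluates the formulas above. No simulation is involved. We include $k=12$ because it is the number of vowels compared by Kashlak et al. (2020).

| Null distribution | $k$ | Nominal 5% | Nominal 1% | Nominal 0.1% |
|---|---|---|---|---|
| Isotropic, $d\to\infty$ | 3 | 6.0% | 1.4% | 0.18% |
| Isotropic, $d\to\infty$ | 12 | 8.1% | 2.4% | 0.43% |
| Any law satisfying (G) | $\to\infty$ | 9.0% | 2.9% | 0.58% |
| Proposition 3.2 (lower bound) | 3 | 13% | 5.8% | 1.7% |
| Proposition 3.2 (lower bound) | 12 | 64% | 54% | 41% |

## 5 Discussion

Synchronization retains the dependence between two comparisons only when their common sample occupies the same half of the permuted vector in both. For one third of the overlapping pairs of comparisons it does not. This makes the sum of squares too stable, while in Hilbert space it makes the maximum stochastically larger.

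The pairwise tests remain exact, and our results do not contradict the conditional tail bounds of Kashlak et al. (2020). They do show that an accurate approximation to the synchronized p-value inherits its excess size. When an exact global test is required, the pooled permutation test provides one.

Three problems remain open: whether (2.2) holds at conventional levels for every $k$, whether $\rho_k$ is the correct exponent in all Banach spaces, and whether synchronization attains the exponent of Theorem 3.1.

## A Inequalities

Below, $Z,Z_1,Z_2,\dots$ are independent standard normals with density $\phi$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

Let $G$ be a nonzero centred Gaussian vector in a separable Banach space. By Ehrhard's (1983) inequality, $r\mapsto\Phi^{-1}(\mathrm P(\|G\|\le r))$ is concave. It is finite on $(0,\infty)$, with limits $-\infty$ and $\infty$ at the endpoints. Inverting it and squaring gives

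$$
\|G\|^2\overset d=\psi(Z),\qquad\text{with $\psi:\mathbb R\to(0,\infty)$ a convex increasing bijection.} \tag{A.1}
$$

See Paouris and Valettas (2018) for a similar use of this fact. In particular, $\|G\|^2$ has a continuous law, upper $\alpha$ quantile $\psi(z_\alpha)$, and median at most its mean.

### A.1 Gaussian quadratic forms

Let $Q=\sum_j\lambda_jZ_j^2$, where the $\lambda_j\ge0$ are summable and not all zero. For $x>0$, put

$$
\Lambda(\theta)=\log\mathrm Ee^{\theta(Q-\mathrm EQ)}=\sum_{n\ge2}\frac{(2\theta)^n}{2n}\sum_j\lambda_j^n,\qquad I(x)=\sup_{\theta\ge0}\{\theta x-\Lambda(\theta)\}.
$$

We bound the tail of $Q$ on both sides by normal tails with no multiplicative constant. For gamma variables, the upper bound appears in Harremoës (2016).

**Theorem A.1.** *Let $\tau=8/9$. For every $Q$ and $x>0$,*

$$
\mathrm P(Q-\mathrm EQ\ge x)\le\bar\Phi\big(\sqrt{2I(x)}\big).
$$

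*There is an absolute $\alpha_0>0$ such that, whenever this probability is at most $\alpha_0$,*

$$
\mathrm P(Q-\mathrm EQ\ge x)\ge\bar\Phi\big(\tau^{-1}\sqrt{2I(\tau x)}\big).
$$

We first record some local estimates. Let
$$R(u)=\mathrm E[e^{-uZ};Z\ge0]=e^{u^2/2}\bar\Phi(u).$$
The function $R$ decreases, while $uR(u)=\int_0^\infty e^{-w}\phi(w/u)\,dw$ increases to $\phi(0)$.

**Lemma A.2.** *Let $W=\sum_jy_j(Z_j^2-1)/2$, where the $y_j\ge0$ are summable and not all zero. Put $u^2=\sum y_j^2/2$, $\kappa=\sum y_j^3$, $\bar y=\max y_j$, and $J=\mathrm E[e^{-W};W\ge0]$.*

**a.** *$\mathrm P(W>0)\ge1/60$ and $J\ge c/(1+u)$.*

**b.** *If $\bar y\le u/4$, then $|J-R(u)|\le C\kappa/u^4$.*

**c.** *If $u=1$, then as $\bar y\to0$ the $\Phi(z)$ quantile of $W$ is $z+\kappa(z^2-1)/6+O(\kappa\bar y)$, uniformly for bounded $z$.*

*Proof.* (a) We have $\mathrm EW^2=u^2$ and $\mathrm EW^4\le15u^4$. Hölder's inequality gives $\mathrm EW_+=\mathrm E|W|/2\ge u/(2\sqrt{15})$. Cauchy–Schwarz then gives $\mathrm P(W>0)\ge1/60$.

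By (A.1), $\zeta(s)=\Phi^{-1}(\mathrm P(W\le us))$ is concave on $[0,\infty)$, and $0\le\zeta(0)\le\Phi^{-1}(59/60)$. Chebyshev's inequality gives $\zeta(10)\ge\Phi^{-1}(0.99)$. Hence, for $0\le s\le1$, we have $\zeta(s)\ge\zeta(0)+cs$, and so $\mathrm P(0<W\le us)\ge c's$. Take $s=1/(1+u)$.

(b) The characteristic function of $W$ is
$$\varphi(s)=\prod_j(1-isy_j)^{-1/2}e^{-isy_j/2}=e^{-u^2s^2/2+h(s)}.$$
Taylor's formula gives

$$
|h(s)|\le\kappa|s|^3/6,\qquad |h(s)+i\kappa s^3/6|\le\kappa\bar ys^4/8 .
$$

Since $\bar y\le u/4$, concavity of the logarithm gives

$$
e^{-u^2s^2/2}\le|\varphi(s)|=\prod_j(1+s^2y_j^2)^{-1/4}\le(1+u^2s^2/16)^{-8}.
$$

Thus $|\varphi(s)-e^{-u^2s^2/2}|\le C\kappa|s|^3(1+u^2s^2/16)^{-8}$. Insert this into $J=(2\pi)^{-1}\int\varphi(s)(1+is)^{-1}ds$ and the corresponding formula for $R(u)$.

(c) The same bounds, with $\kappa\le2\bar y$, give

$$
|\varphi(s)-e^{-s^2/2}(1-i\kappa s^3/6)|\le C\kappa\bar y(s^4+s^6)(1+s^2/16)^{-8}.
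$$

Fourier inversion yields $\mathrm P(W\le w)=\Phi(w)-\kappa(w^2-1)\phi(w)/6+O(\kappa\bar y)$, uniformly in $w$. Inverting on a bounded interval proves the claim. ∎

*Proof of Theorem A.1.* Write $Q\overset d=\psi(Z)$ and $\psi(z)=\mathrm EQ+x$, so that $z>0$. If $s$ is the slope of a supporting line of $\psi$ at $z$, then
$$\Lambda(\theta)\ge\theta(x-sz)+\theta^2s^2/2.$$
Hence $I(x)\le z^2/2$, which is the upper bound.

For the lower bound, choose $\theta$ with $\Lambda'(\theta)=x$. Put $b_j=2\theta\lambda_j<1$, $y_j=b_j/(1-b_j)$, $B_n=\sum_jb_j^n$, and $r^2=2I(x)$. In the notation of Lemma A.2, exponential tilting gives

$$
\mathrm P(Q-\mathrm EQ\ge x)=e^{-r^2/2}J,\qquad r^2=\sum_j\{y_j-\log(1+y_j)\}=\sum_{n\ge2}\Big(1-\frac1n\Big)B_n .
$$

Let $\Delta=\tau^{-2}I(\tau x)-I(x)$, which is positive by (A.3) below. Since $R$ decreases, $\bar\Phi(\sqrt{r^2+2\Delta})\le e^{-r^2/2-\Delta}R(r)$. It therefore suffices to prove

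$$
\log\{R(r)/J\}\le\Delta. \tag{A.2}
$$

*A lower bound on $\Delta$.* For $0\le\eta\le1/50$, use the point $\tau(1+\eta)\theta$ in the supremum defining $I(\tau x)$. This gives

$$
\Delta\ge\sum_{n\ge2}\frac{B_n}{2n}\big\{1+n\eta-\tau^{n-2}(1+\eta)^n\big\}.
$$

For $n\ge3$, we have $\tau^{n-2}(1+\eta)^n\le17/18$. Set

$$
\Xi=\sum_{n\ge3}\frac{B_n}n,\qquad D=\sum_{n\ge3}B_n=\sum_j\frac{y_j^3}{(1+y_j)^2}.
$$

Since $B_2\le2r^2$, we get $\Delta\ge\Xi/36+\eta D/2-\eta^2r^2/2$. Taking $\eta=\min\{1/50,D/(2r^2)\}$ yields

$$
\Delta\ge\frac{\Xi}{36}+\min\Big\{\frac D{200},\frac{D^2}{8r^2}\Big\}. \tag{A.3}
$$

*Comparison of $u$ and $r$.* We have $u^2-r^2=\sum_j\int_0^{y_j}s^2(1+s)^{-1}ds$. Each integral is at most $y_j^3/3$ and at most $y_j^3/\{2(1+y_j)\}$. Also $\bar y\le D+2$, because $y^3/(1+y)^2\ge y-2$. Hence

$$
0\le u^2-r^2\le\min\{\kappa/3,\;D(D+3)/2\}. \tag{A.4}
$$

*Conclusion.* Suppose (A.2) fails along a sequence of pairs $(Q,x)$ whose tail probabilities tend to zero. If $r$ were bounded along a subsequence, then $\bar y$ and $u$ would be bounded, and Lemma A.2a would bound the tail probability away from zero. So $r\to\infty$. After passing to a subsequence, one of two cases holds.

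Suppose $\Xi$ is bounded. Then $\bar y$ is bounded, so $\kappa=O(B_3)=O(\Xi)$. Lemma A.2b applies eventually. With (A.4), it gives

$$
\log\frac{R(r)}J\le\log\frac ur+\log\frac{R(u)}J\le\frac{\kappa}{6r^2}+O\Big(\frac{\kappa}{u^3}\Big)=o(\Xi).
$$

By (A.3), inequality (A.2) eventually holds.

Suppose instead that $\Xi\to\infty$. Put $s=D/r$. For $r\ge1$, (A.4) gives $u\le r+D$. Lemma A.2a then gives

$$
\log\frac{R(r)}J\le C+\log(1+s)\le C'+\min\Big\{\frac s{200},\frac{s^2}8\Big\}.
$$

Since $s\le D$, (A.3) again shows that (A.2) eventually holds. Both cases contradict the choice of the sequence. ∎

### A.2 Decoupling

With exponent $2$, the next lemma follows from the decoupling inequality of de la Peña (1994). We combine the same tangent construction with the entropy argument of Han (1978).

**Lemma A.3.** *Let $(y_{ij})$ be a symmetric array, and let $q=\mathrm P(\|U_i-U_j\|^2\ge y_{ij}\text{ for all }i<j)$. Then*

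$$
\mathrm P\Big(S^*\ge\sum_{i<j}y_{ij}\Big)\ge q^{(2k-3)/(k-1)}.
$$

*Proof.* Assume $q>0$, and let $\mu$ be the law of $(U_1,\dots,U_k)$ conditioned on the event. For $F\subset[k]=\{1,\dots,k\}$, let $H(F)$ be the relative entropy of the $F$-marginal of $\mu$ with respect to the product Gaussian law. Then $H:=H([k])=\log(1/q)$.

By convexity, conditioning on more coordinates increases conditional relative entropy. Thus
$$H-H([k]\setminus\{j\})\ge H([j])-H([j-1]).$$
Summing over $j\ge2$ shows that some $j\ge2$ satisfies

$$
H([k]\setminus\{j\})\le H-\frac{H-H([1])}{k-1}.
$$

Relabel so that $j=k$. This changes neither $q$ nor $\sum_{i<j} y_{ij}$.

Draw $(u_1,\dots,u_{k-1})$ from the marginal of $\mu$. Given these, draw $v_2,\dots,v_k$ independently, with $v_j$ following the $\mu$-conditional law of coordinate $j$ given $u_1,\dots,u_{j-1}$. Then $\|u_i-v_j\|^2\ge y_{ij}$ almost surely for all $i<j$. By the chain rule, this law has relative entropy

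$$
H([k-1])+H-H([1])\le\frac{2k-3}{k-1}H.
$$

By Jensen's inequality, an event that carries a law of relative entropy $L$ has probability at least $e^{-L}$. ∎

### A.3 Merging two vertices

The next proof uses the Laplace transform method of Royen (2014).

**Lemma A.4.** *Attach independent standard normals to the vertices of a finite graph, and let $\xi_e$ be their difference along the edge $e$. For any thresholds $t_e$, the probability $\mathrm P(\xi_e^2\le t_e\text{ for all }e)$ does not decrease when two vertices are made to share one standard normal.*

*Proof.* Give the two vertices $u,v$ correlation $\gamma\in[0,1]$, and let $C(\gamma)$ be the covariance matrix of $(\xi_e)$. We claim that each principal minor $\det C_F(\gamma)$ is nonincreasing in $\gamma$.

If the edge set $F$ contains a cycle, the minor vanishes identically. Otherwise, let $B$ be its signed edge-by-vertex incidence matrix and $\Pi=B^{\mathsf T}(BB^{\mathsf T})^{-1}B$. The determinant formula for a rank two update gives

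$$
\det C_F(\gamma)=\det(BB^{\mathsf T})\big\{1+2\gamma\Pi_{uv}-\gamma^2(\Pi_{uu}\Pi_{vv}-\Pi_{uv}^2)\big\}.
$$

The projection $\Pi$ subtracts the mean on each component of $F$, so $\Pi_{uv}\le0$. It is also positive semi-definite. The claim follows.

Let $G_\gamma$ be the joint distribution function of $(\xi_e^2/2)$. Its Laplace transform at $(s_e)$ is $P_\gamma^{-1/2}\prod_es_e^{-1}$, where
$$P_\gamma=\det\{I+\operatorname{diag}(s)C(\gamma)\}=\sum_F\det C_F(\gamma)\prod_{e\in F}s_e.$$
The derivative of this transform in $\gamma$ is

$$
\sum_F\Big(-\frac12\frac d{d\gamma}\det C_F(\gamma)\Big)P_\gamma^{-3/2}\prod_{e\notin F}s_e^{-1}.
$$

Here $P_\gamma^{-3/2}$ is the transform of a sum of three independent copies of $(\xi_e^2/2)$, and $s_e^{-1}$ is the transform of Lebesgue measure on a half-line. So each term is the transform of a nonnegative measure. Integrating in $\gamma$ and using uniqueness of Laplace transforms gives $G_1\ge G_0$ almost everywhere. Right continuity gives it everywhere. ∎

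## B Proofs of main theorems

Both $S$ and $S^*$ are squared Gaussian norms in an $\ell^2$ direct sum. Let $\psi$ and $\psi^*$ be their functions from (A.1), so that $t_\alpha^*=\psi^*(z_\alpha)$.

*Proof of Proposition 2.1.* We use the two-permutation argument of Hoeffding (1952). Since $\varepsilon$ is balanced, we may assume the observations are centred. Take independent draws $\varepsilon=(a,-b)$ and $\varepsilon'=(a',-b')$, and divide $[m]$ into 16 classes according to $(a_l,b_l,a_l',b_l')$. Any fixed number of entries of a uniform balanced vector are asymptotically independent signs. By Chebyshev's inequality, each class proportion tends to $1/16$ in probability.

Given the signs, the sums over different classes and samples are independent. After division by $\sqrt m$, each converges in law to $\Gamma/4$. The five functions $1,a,b,a',b'$ are orthonormal on the 16 patterns. Hence the $5k$ corresponding weighted sums converge jointly to independent copies of $\Gamma$. It follows that $(T_0,T(\varepsilon),T(\varepsilon'))/m$ converges to three independent variables with the laws of $S$, $S^*$ and $S^*$.

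For each $t$, the permutation distribution function at $t$ therefore has mean tending to $F^*(t)=\mathrm P(S^*\le t)$ and variance tending to zero. Continuity of $F^*$ makes the convergence uniform. Thus $p$ converges in law to $1-F^*(S)$, which has no atoms by (A.1). ∎

*Proof of Theorem 2.2.* All edge terms have the law of $\|\sqrt2\,\Gamma\|^2$, so the means agree. Let $v_n$ be the variance of the $n$th Wiener chaos component of this variable. The odd components vanish because the norm is even, and $v=\sum_{n\ge2}v_n>0$.

Two edges with a common vertex carry Gaussian vectors with correlation $\pm1/2$. By Mehler's formula, their squared norms have covariance $w=\sum_{n\ge2}2^{-n}v_n\in(0,v/4]$. The half graph has each degree $0,\dots,k-1$ twice. Counting ordered pairs of adjacent edges gives

$$
\operatorname{Var}S=Kv+k(k-1)(k-2)w,\qquad\operatorname{Var}S^*=Kv+\tfrac23k(k-1)(k-2)w .
$$

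The ratio decreases in $w$ and equals $\rho_k$ at $w=v/4$. This proves a.

The continuous function $\mathrm P(S>t)-\mathrm P(S^*>t)$ has integral zero on $(0,\infty)$. It is not identically zero, since the variances differ. So it is positive on an interval, which proves b.

For c, let $g(x)=\mathrm E\|x-\Gamma\|^2-\mathrm E\|U_1-U_2\|^2$, so that $\operatorname{Var}g(\Gamma)=w$. Hoeffding's decomposition gives

$$
S-\mathrm ES=(k-1)\sum_ig(U_i)+O_{L^2}(k),
$$
$$
S^*-\mathrm ES=\sum_i(k-i)g(U_i)+\sum_j(j-1)g(V_j)+O_{L^2}(k),
$$

because each remainder is a sum of $K$ orthogonal terms. After division by $k^{3/2}$, the limits are $N(0,w)$ and $N(0,2w/3)$. The claim follows from convergence of quantiles. ∎

*Proof of Theorem 2.3.* Write $\rho=\rho_k$. Let $(\lambda_r)$ be the covariance eigenvalues of $\Gamma$, and put $L_n=\sum_r\lambda_r^n$. The quadratic form $S$ has coefficients $k\lambda_r$, each repeated $k-1$ times. The form $S^*$ has coefficients $\mu_s\lambda_r$, where $(\mu_s)$ is the Laplacian spectrum of the half graph.

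Put $M_n=\sum_s\mu_s^n$. For a triangle-free graph with degrees $d$, the first three of these sums are $\sum d$, $\sum(d^2+d)$, and $\sum(d^3+3d^2)$. Hence

$$
M_1=k(k-1),\qquad M_2=\rho kM_1,\qquad M_3=\tfrac12(k^2+3k-2)M_1 .
$$

In particular, $\operatorname{Var}S^*=\rho\operatorname{Var}S$.

*The lower bound.* For isotropic errors in $\mathbb R^d$, both $S$ and $S^*$ are sums of $d$ iid variables. Their means agree and their variance ratio is $\rho$. The central limit theorem gives $A(\alpha)\to\bar\Phi(\sqrt\rho\,z_\alpha)$.

*The upper bound for small $\alpha$.* Since $k^2+3k-2\ge(k+1)^2$ for $k\ge3$,

$$
\frac{M_3}{M_2}=\frac{3(k^2+3k-2)}{4(k+1)}\ge\frac{3(k+1)}4=\frac{\rho k}\tau .
$$

The sequence $(M_n)$ is log-convex. Thus, for $n\ge2$,

$$
\tau^{n-2}M_n\ge M_2(\tau M_3/M_2)^{n-2}\ge M_1(\rho k)^{n-1}.
$$

Let $\Lambda,I$ belong to $S$ and $\Lambda^*,I^*$ to $S^*$. For $\theta\ge0$, we obtain

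$$
\rho^{-1}\Lambda(\rho\theta)=\sum_{n\ge2}\frac{(2\theta)^nL_n}{2n}M_1(\rho k)^{n-1}\le\tau^{-2}\Lambda^*(\tau\theta).
$$

Taking Legendre transforms gives $I(x)\ge\rho\tau^{-2}I^*(\tau x)$ for $x>0$.

Decrease $\alpha_0$ so that $\alpha_0<1/60$, and let $\alpha\le\alpha_0$. Then $x=t_\alpha^*-\mathrm ES$ is positive by Lemma A.2a. The lower bound of Theorem A.1, applied to $S^*$, gives

$$
z_\alpha\le\tau^{-1}\sqrt{2I^*(\tau x)}\le\sqrt{2I(x)/\rho}.
$$

The upper bound, applied to $S$, now gives $A(\alpha)\le\bar\Phi(\sqrt{2I(x)})\le\bar\Phi(\sqrt\rho\,z_\alpha)$.

*The upper bound for large $k$.* It remains to consider $0\le z\le z_{\alpha_0}$. Since $\max\mu_s\le2k$, the standardized versions of $S$ and $S^*$ have $\bar y=O(k^{-1/2})$, uniformly in $(\lambda_r)$. The ratio of third cumulant to variance is $\beta=4kL_3/L_2$ for $S$. For $S^*$ it is $\beta M_3/(kM_2)=\beta\{3/4+O(1/k)\}$.

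Apply Lemma A.2c to both variables. The means and the linear terms cancel, leaving

$$
\begin{aligned}
\psi^*(z)-\psi(\sqrt\rho\,z)&=\frac\beta6\Big\{\frac34(z^2-1)-\Big(\frac23z^2-1\Big)+O(k^{-1/2})\Big\}\\
&=\frac\beta6\Big\{\frac{z^2}{12}+\frac14+O(k^{-1/2})\Big\}.
\end{aligned}
$$

The implied constant is absolute, so this is positive for $k\ge k_0$. Hence $\mathrm P(S\ge\psi^*(z))\le\bar\Phi(\sqrt\rho\,z)$. ∎

*Proof of Theorem 2.4.* We may assume $\alpha\le1/(10K)$. Put $z=z_\alpha>1$, $z'=z_{\alpha^K}$, and $t=\psi^*(z)$. Let $Y$ have the common law of the edge terms, and choose $y_0$ with $\mathrm P(Y\le y_0)=\alpha$. Since $\mathrm P(S^*>Ky_0)\ge1-K\alpha>\alpha$, the number $w=t-Ky_0$ is positive.

If one term of $S^*$ exceeds $y_0+w$ and all the others exceed $y_0$, then $S^*>t$. Hence $\mathrm P(Y>y_0+w)\le K\alpha$. So, outside an event of probability $K(K+1)\alpha$, all terms of $S$ lie in $[y_0,y_0+w]$.

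The Gaussian correlation inequality (Royen, 2014) states that closed symmetric convex sets are nonnegatively correlated under a centred Gaussian measure. It gives $\mathrm P(S^*\le Ky_0)\ge\alpha^K$, that is, $\psi^*(-z')\le t-w$. Convexity of $\psi^*$ on $[-z',z]$ now gives

$$
\psi^*(z-1/z)\le t-K\eta,\qquad\text{where }\eta=\frac{w}{Kz(z+z')}.
$$

Consequently, $\mathrm P(S^*\ge t-K\eta)\le\bar\Phi(z-1/z)\le C\alpha$.

Round each term of $S$ down to the grid $y_0+\eta\mathbb Z$. The interval $[y_0,y_0+w]$ contains at most $1+Kz(z+z')\le C_k\log(1/\alpha)$ grid points. If $S\ge t$, the rounded array has sum at least $t-K\eta$. By Lemma A.3, each such array occurs with probability at most $(C\alpha)^{(k-1)/(2k-3)}$. A union bound over the arrays completes the proof. ∎

*Proof of Theorem 2.5.* For a, the proof of Proposition 2.1 applies with maxima in place of sums. It therefore suffices to show that

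$$
\mathrm P\Big(\max_{i<j}\|U_i-V_j\|^2\le t\Big)\le\mathrm P\Big(\max_{i<j}\|U_i-U_j\|^2\le t\Big).
$$

In dimension one, merge $U_i$ with $V_i$ for each $i$ in turn. Lemma A.4 gives the inequality, even with a different threshold on each edge.

In finite dimensions, work in an eigenbasis of the covariance. Conditionally on all other coordinates, the event imposes one threshold per edge on the remaining coordinate. We may thus replace the half graph by the complete graph one coordinate at a time. In infinite dimensions, truncate to $d$ coordinates and let $d\to\infty$. The truncated events decrease to the required ones.

For b, repeat the proof of Proposition 2.1 with $b=a$ and $b'=a'$. There are now four classes, and the limiting permutation law is that of $S$. ∎

*Proof of Theorem 3.1.* For the upper bound, let $p_{ij}$ be the p-value of the pair $(i,j)$. It comes from a group of permutations, so $\mathrm P(p_{ij}\le t)\le t$. Hence $\mathrm Ep_{ij}^{-\gamma}\le(1-\gamma)^{-1}$ for $0<\gamma<1$. Independence of the $\varepsilon^{ij}$ gives $p\ge\prod_{i<j}p_{ij}$.

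Finner's (1992) inequality states that $\mathrm E\prod f_e\le\prod\|f_e\|_{L^n}$ when the nonnegative $f_e$ are functions of independent variables, each of which enters at most $n$ of them. Each sample enters $k-1$ pairs, so

$$
\mathrm P(p\le\alpha)\le\alpha^{\gamma/(k-1)}\,\mathrm E\prod_{i<j}p_{ij}^{-\gamma/(k-1)}\le\alpha^{\gamma/(k-1)}(1-\gamma)^{-k/2}.
$$

Take $(1-\gamma)^{-1}=1+\log(1/\alpha)/(k-1)$.

For the lower bound, put $\lambda=\alpha^{1/(k-1)}/(\mathrm ek)$ and fix $m\ge2$. Let each observation have $d=\lfloor\lambda\eta^{-m}\rfloor$ independent Bernoulli$(\eta)$ coordinates. The *support* of a coordinate is the set of observations at which it equals one. Call a set of $m$ observations *marked* if it is the support of some coordinate.

Let $\eta\to0$. With probability tending to one, no support has more than $m$ elements and every set of $m-1$ observations is a support. By the Poisson limit for multinomial counts, the marks converge in law to independent indicators with mean $1-e^{-\lambda}$. In this limiting model, a term of (2.1) equals $m^2$ if either side of its split is marked, and $(m-1)^2$ otherwise. There are finitely many patterns of marks, so $s(\alpha)$ is at least the rejection probability in the limiting model.

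Let $N$ count the pairs with a marked side after permutation, and put $q=\mathrm P(N\ge k-1\mid\text{marks})$. If one of the original samples is marked, then the observed count is at least $k-1$, and so $p\le q$.

Now let $m\to\infty$. For two independent draws from the scheme, all $4K$ sides are distinct with probability tending to one. Indeed, with probability tending to one, each side meets both samples of its pair and the two draws split each pair differently. These facts depend only on the marginal laws of the $\varepsilon^{ij}$. Computing the first two moments of $q$ therefore shows that it converges in probability to

$$
\mathrm P\{\operatorname{Bin}(K,1-e^{-2\lambda})\ge k-1\}\le\binom K{k-1}(2\lambda)^{k-1}<(\mathrm ek\lambda)^{k-1}=\alpha .
$$

It follows that
$$s(\alpha)\ge1-e^{-k\lambda}\ge(1-e^{-1/\mathrm e})\,\alpha^{1/(k-1)}\ge0.3\,\alpha^{1/(k-1)}.\qquad∎$$

*Proof of Proposition 3.2.* Let $E$ be the event that no value $-1$ lies in the same sample as $M$. Then $\mathrm P(E)\to(1-1/k)^d$.

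On $E$, each value $-1$ appears together with $M$ in exactly one pair. Let $N$ count the values $-1$ that receive the same sign as $M$ in that pair. Expanding the squares gives

$$
T=(k-1)M^2+2M(d-2N)+r,\qquad0\le r\le Kd^2=M .
$$

The observed arrangement has $N=0$, so $T\ge T_0$ forces $N=0$. Hence $p\le q:=\mathrm P(N=0\mid X)$ on $E$.

Take two independent draws from the scheme. In each half of each pair, the proportions of the four joint sign patterns tend to $1/4$ in probability. Condition on these draws, on the location of $M$, and on the samples containing the values $-1$. The positions of those values are then within total variation $O(d^2/m)$ of independent uniform positions. It follows that $\mathrm E(q\mid E)\to2^{-d}$ and $\mathrm E(q^2\mid E)\to4^{-d}$. Thus, conditionally on $E$, $q$ converges in probability to $2^{-d}<\alpha$. ∎
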